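# Hit-or-Borrow: Online Fair Allocation with Unequal Entitlements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible goods to $n$ agents who arrive online, with valuations fixed by an oblivious adversary. For equal entitlements, Chawla et al. recently gave all submodular agents a constant fraction of their maximin shares with constant probability. We ask whether such a guarantee extends to unequal entitlements, with the AnyPrice share (APS) as the benchmark.

It does not, even for additive valuations and public entitlements within a factor $1+n^{-1/2}$ of each other. For every constant $c>0$, the probability of giving all agents $c$-APS can be forced down to $n^{-\Omega(1)}$. No ratio $\omega(\sqrt{\log\log n/\log n})$ is attainable with constant probability.

The loss is only polylogarithmic. Knowing $n$ and the largest entitlement, our algorithm gives all submodular agents $\Omega(1/\log n)$-APS with probability at least $0.09$. It rests on a theorem about online bipartite matching, proved using log-concave polynomials: if the degrees of the arriving vertices satisfy $\sum_i 1/d_i\le1$, then *all* of them can be matched with probability at least $1/10$.

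## 1 Introduction

A food bank supplies pantries that call one at a time, describe their needs, and leave with goods. The pantries serve populations of different sizes, so their claims on the stock differ. Does this make fair allocation any harder?

We work in the agent-arrival model of [KMS25, CHK+26]. The goods are known in advance. Each agent reveals her valuation on arrival and receives an irrevocable bundle. We add one feature: agent $i$ has an *entitlement* $b_i$, with $\sum_i b_i\le 1$. The benchmark is the AnyPrice share [BEF21], the standard counterpart of the maximin share (MMS) for this setting.

Each difficulty on its own costs only a constant factor. Offline, with arbitrary entitlements, $3/5$-APS is attainable for additive agents [BEF21] and $1/3$-APS for submodular agents [BF23]. Online, with equal entitlements, the Single-or-Sample algorithm [CHK+26] gives all submodular agents $1/24$-MMS with probability $0.423$. That algorithm lets an agent take any one sufficiently valuable good, because removing one agent and one good lowers nobody's MMS. This step needs equal entitlements, which suggests the following question.

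> *Does a constant share for everyone, with constant probability, survive when the arriving agents have unequal entitlements?*

**The answer is no, even for additive agents whose entitlements are nearly equal.** For both additive and submodular agents, we show that the best ratio attainable with constant probability lies between $\Omega(1/\log n)$ and $O(\sqrt{\log\log n/\log n})$. We do not close this gap. Constant ratios remain possible for unit-demand and matroid rank valuations, and for submodular valuations when the entitlements leave constant slack.

| Valuations | Lower bound | Upper bound | Theorem |
|---|---|---|---|
| Unit-demand | $(c,\frac12+o(1))$, all $c>0$ | $(1,\frac1{10})$ | 2.1, 3.1 |
| Matroid rank | $(c,\frac12+o(1))$, all $c>0$ | $(\Omega(1),0.09)$ | 2.1, 6.1 |
| Additive, submodular | $(c,\,2n^{-\Omega(c^2/\log(1/c))})$, $c\le\frac12$ | $(\Omega(1/\log n),0.09)$ | 4.1, 5.1 |
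| Submodular, $\sum b_i\le1-\varepsilon$ | — | $(\Omega(\varepsilon^2),0.09)$ | 6.1 |
| XOS | $(O(\log n/\sqrt n),o(1))$ | — | 2.1 |

*Table 1. A lower bound $(c,p)$ means that no algorithm gives all agents $c$-APS with probability above $p$. An upper bound is an algorithm that does so with probability at least $p$. The algorithms need each agent's APS value when she arrives. Constants are not optimized.*

### 1.1 Technical Overview

**A debt that cannot be repaid.** Suppose an agent's share comes mostly from large goods and slightly from small ones. If earlier agents have depleted the small goods, she must take a large good, and so consumes slightly more than her entitlement accounts for. We arrange a debt of $\Theta(c)$ goods each time the outstanding entitlement halves. Over $\Theta(\log n)$ halvings the debt reaches $\Theta(c\log n)$. The algorithm's luck is only of order $\sqrt{\log n\log(1/c)}$.

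**Matching without slack.** To allocate large goods, we shuffle them on a line and move a knife to the next good the current agent accepts. The expected distance is just under her entitlement, so the process is critical and tail bounds give no constant success probability. However, the joint density of the distances is an iterated derivative of a monomial, and hence is log-concave. This prevents the expected leftover length from coming only from rare outcomes.

**Borrowing.** We represent an agent's small goods by dummy elements in the matching process. An agent who hits a dummy takes a random sample of small goods, and may thereby borrow a good that a later agent will hit. The later agent is compensated from goods that the matching process never reaches. Whenever a good is exposed to borrowing, its chance of never being reached grows as well. The two effects cancel up to a harmonic sum, which is the $\log n$ in our ratio.

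**Organization.** Section 2 gives definitions, two simple barriers and our tools. Section 3 proves the matching theorem. Sections 4 and 5 prove the main results. Section 6 treats two cases with constant ratios, and Section 7 discusses related work.

## 2 Preliminaries, Basic Barriers, and Probabilistic Tools

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $\|\psi\|_r=(\mathbb E|\psi|^r)^{1/r}$.

### 2.1 Problem Setting

There is a finite set $G$ of goods, and agents $1,\dots,n$ arrive in this order. Agent $i$ has an entitlement $b_i>0$ and a monotone valuation $v_i$ with $v_i(\emptyset)=0$. The entitlements sum to at most one. The instance is fixed before the algorithm draws its random bits, and goods may be left unallocated.

A valuation is *submodular* if the marginal value $v(x\mid A)=v(A\cup\{x\})-v(A)$ is non-increasing in $A$. It is *unit-demand* if $v(A)=\max_{x\in A}v(x)$, and *XOS* if it is a maximum of additive functions.

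**Definition 1 (AnyPrice share [BEF21]).** $\mathsf{APS}_i$ is the largest $z$ for which some random set $B\subseteq G$ always has $v_i(B)\ge z$ and satisfies $\Pr[x\in B]\le b_i$ for every good $x$.

An algorithm is *$(c,p)$-competitive* if, with probability at least $p$, every agent $i$ receives value at least $c\cdot\mathsf{APS}_i$. The APS is non-decreasing in the entitlement. When it is positive, we scale $v_i$ so that $\mathsf{APS}_i=1$.

### 2.2 Two Basic Barriers

With equal entitlements, the success probability can be brought close to one by lowering $c$, and XOS agents can get $\Omega(1/\log n)$-MMS [CHK+26, LWW26]. Both statements fail here.

**Theorem 2.1.** *For infinitely many $n$ the following hold, even if the entitlements are known in advance.*

1. *For every $c>0$, no algorithm gives $c$-APS with probability above $\frac12+O(n^{-1/2})$, for either binary additive or unit-demand valuations.*
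2. *For XOS valuations and some $c=O(\log n/\sqrt n)$, no algorithm gives $c$-APS with probability above $o(1)$.*

*Proof.* (1) We adapt an instance for chores from [LWW26]. There are $4k$ goods. The first $2k$ agents have entitlement $1/(4k)$ and value every good at one. The last $k$ have entitlement $1/(2k)$ and value only the goods in a common, uniformly random half, again at one. Every APS equals one. At most $2k$ goods survive the first group, and the random half must contain $k$ of them. By symmetry of the hypergeometric distribution, this has probability at most $\frac12+O(k^{-1/2})$.

(2) There are $k^2$ goods. The first $k^2-k$ agents have entitlement $1/k^2$ and value every good at one. The last has entitlement $1/k$ and valuation $\max_j|A\cap B_j|$, for a uniformly random partition into $k$ sets $B_j$ of size $k$. Her APS is $k$. At most $k$ goods survive the earlier agents, so she obtains value at least $t$ with probability at most $k/t!$. Take $t=\lceil\ln k\rceil$. ∎

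### 2.3 Probabilistic Tools

We use two classical facts.

* **Gårding [Går59].** Applying directional derivatives along nonnegative vectors to the monomial $\omega_1\cdots\omega_N$ gives a polynomial that is zero or log-concave on the positive orthant.
* **Prékopa [Pré73].** Marginals of log-concave functions are log-concave. In particular, if a random vector has a log-concave density, then every non-constant affine function of it has a log-concave density and tail function.

The next lemma is standard in reliability theory [BP75].

**Lemma 2.2.** *Let $X>0$ have a log-concave density and mean $\mu$. For every event $A$ of probability $q>0$, we have $\mathbb E[X\mathbf 1_A]\le\mu q(1+\ln(1/q))$. Also, $\Pr[X>t]\ge e^{-t/\mu}$ for $0\le t\le\mu$.*

*Proof.* Let $S(t)=\Pr[X>t]$. Since $\ln S$ is concave and vanishes at zero, $S(t)-e^{-t/\mu}$ is first nonnegative and then nonpositive. Its integral is zero, so $\mathbb E(X-t)_+\le\mu e^{-t/\mu}$. Hence $\mathbb E[X\mathbf 1_A]\le tq+\mu e^{-t/\mu}$, and we take $t=\mu\ln(1/q)$.

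Since $S(X)$ is uniform on $[0,1]$, Jensen's inequality gives $\ln S(\mu)\ge\mathbb E\ln S(X)=-1$. Concavity gives the second claim. ∎

Fix a target $\tau\le1/64$. For an agent with $\mathsf{APS}_i=1$, define
$$L_i=\{x\in G:v_i(x)\ge\tau\},\qquad d_i=\lceil1/b_i\rceil,\qquad h_i=\max\{0,d_i-|L_i|\}.$$
The goods in $L_i$ are *large* for $i$, and the others are *small*.

**Lemma 2.3 (Random samples).** *Let $v_i$ be submodular, and let $R$ contain the goods independently.*

1. *Suppose $h_i\ge1$ and all but at most $h_i/(4\tau)$ small goods lie in $R$ with probability at least $t$. Then $\Pr[v_i(R)<\tau]\le2e^{-th_i/(64\tau)}$.*
2. *If every good lies in $R$ with probability at least $t$, then $\Pr[v_i(R)<\tau]\le2e^{-t/(2b_i)}$.*

*Proof.* We drop the index $i$.

(1) The set $B$ of Definition 1 avoids $L$ with probability at least $1-b|L|>0$. Condition on this event. Each good now lies in $B$ with probability at most $\min\{1,(1/b-|L|)^{-1}\}\le2/h$. Let $S$ be the set of small goods that satisfy the hypothesis. The other small goods contribute at most $\frac2h\cdot\frac h{4\tau}\cdot\tau$ in expectation, so $\mathbb E\,v(B\cap S)\ge1/2$. Whenever $v(A)<\tau$, submodularity gives
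$$\frac2h\sum_{x\in S}v(x\mid A)\ge\mathbb E\,v(B\cap S)-v(A)\ge\frac14 .$$

Let the goods of $S$ arrive by independent rate-one Poisson processes. Until it reaches $\tau$, the value of the arrived set grows at expected rate at least $h/8$. At that moment it is below $2\tau$. The expected time to reach $\tau$ is therefore at most $16\tau/h$.

By Markov's inequality, the arrivals in a window of length $32\tau/h$ are worth $\tau$ with probability at least $1/2$. Disjoint windows are independent, so the failure probability at time $t$ is at most $2^{-\lfloor th/(32\tau)\rfloor}$. Finally, $R$ stochastically dominates the set arrived by time $t$.

(2) If $|L|\ge d/2$, then $R$ misses $L$ with probability at most $e^{-td/2}$. Otherwise $h\ge d/2$, and (1) applies. ∎

## 3 Warm-Up: Exact APS for Unit-Demand Valuations

In this section agent $i$ arrives with a subset $N_i$ of a finite ground set, and needs one element of it. Here $d_i=|N_i|$.

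> **Algorithm 1: Shuffle-and-Cut**
>
> 1. Give each element $x$ an independent uniform position $y_x\in[0,1]$. Set $\theta_0=0$.
> 2. Give agent $i$ the first element $x_i$ of $N_i$ to the right of $\theta_{i-1}$, and set $\theta_i=y_{x_i}$. If there is none, she fails and $\theta_i=1$.

**Theorem 3.1.** *If $\sum_i1/d_i\le1$, Algorithm 1 serves every agent with probability at least $1/10$. Consequently there is a $(1,1/10)$-competitive algorithm for unit-demand agents.*

For the consequence, ignore agents with zero APS and let $N_i=\{x:v_i(x)\ge\mathsf{APS}_i\}$. The set $B$ of Definition 1 always meets $N_i$, so $|N_i|\ge1/b_i$.

The theorem also holds for Ranking [KVV90], which takes the leftmost unmatched element of $N_i$. Indeed, by induction its first $i$ choices lie at or before $\theta_i$.

Write
$$U_i=\theta_i-\theta_{i-1},\qquad X_i=1-\theta_i,\qquad p_i=\Pr[X_i>0],\qquad e_i=\mathbb EX_i .$$
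The event $X_i>0$ says that $N_1,\dots,N_i$ have representatives in increasing order. A superscript $-x$ refers to the run with $x$ deleted from all sets. Deleting elements can only increase each $\theta_i$. The next two lemmas hold for arbitrary sets $N_i$.

**Lemma 3.2 (Increments).** *For $0<u<1$:*

1. *$\Pr[U_i>u]\le p_{i-1}(1-u)^{d_i}$. Hence $e_{i-1}-e_i\le p_{i-1}/(d_i+1)$.*
2. *If $i<j$ and $z\in N_i\setminus N_j$, then $\Pr[x_i=z,\ U_j>u]\le(1-u)^{d_j}/d_i$.*

*Proof.* Let $Z=\{x:y_x>1-u\}$. Given everything at or before $\theta_{j-1}$, the other positions are independent and uniform on $(\theta_{j-1},1)$. Thus $N_j$ is as likely to miss the next interval of length $u$ as the last one. For any event $A$ determined by the first $j-1$ rounds, it follows that
$$\Pr[A,\ U_j>u]=\Pr[A,\ \theta_{j-1}<1-u,\ Z\cap N_j=\emptyset].$$
The last condition has probability $(1-u)^{d_j}$. Given $Z$, the run on $[0,1-u]$ is a rescaled run of the instance with $Z$ deleted. That run serves the first $j-1$ agents with probability at most $p_{j-1}$, which proves (1).

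We have $x_i=z$ exactly when $y_z\in(\theta^{-z}_{i-1},\theta_i^{-z})$. By (1), $\Pr[x_i=z]=\mathbb EU_i^{-z}\le1/|N_i|$ in every instance. So the probability in (2) is at most
$$(1-u)^{d_j}\;\mathbb E\Big[\frac{\mathbf 1\{z\notin Z\}}{|N_i\setminus Z|}\ \Big|\ Z\cap N_j=\emptyset\Big].$$
Under this conditioning, $z\notin Z$ has probability $1-u$. In that case $|N_i\setminus Z|$ dominates $1+\mathrm{Bin}(d_i-1,1-u)$, whose reciprocal has mean at most $1/(d_i(1-u))$. ∎

**Lemma 3.3 (Joint density).** *Let $\omega_x(u)=1-\sum_{i\le k:\,x\in N_i}u_i$. On the event $X_k>0$, the vector $(U_1,\dots,U_k)$ has density*
$$f_k(u)=\sum_{(x_1,\dots,x_k)}\ \prod_{x\notin\{x_1,\dots,x_k\}}\omega_x(u)\qquad\Big(u_i>0,\ \sum_iu_i<1\Big).\tag{1}$$
*The sum ranges over distinct representatives $x_i\in N_i$, and each term is the density of making those choices. The function $f_k$ is log-concave and non-increasing in each coordinate. Moreover, for $J\subseteq[n]$,*
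$$\Pr[X_n>0,\ U_i\le u_i\text{ for all }i\in J]\le\prod_{i\in J}d_iu_i.\tag{2}$$

*Proof.* The increments fix the positions of the chosen elements. Every other element $x$ must avoid the intervals of the agents who accept it, which has probability $\omega_x(u)$. This proves (1), and monotonicity follows.

The sum in (1) arises from $\prod_x\omega_x$ by applying the operators $\sum_{x\in N_i}\partial/\partial\omega_x$ for $i\le k$. The map $u\mapsto\omega(u)$ is affine and positive on the simplex, so Gårding's fact gives log-concavity.

Formula (1) is invariant under reordering the agents. To prove (2), we may therefore put $J$ first. The density of the first $|J|$ increments is at most $\prod_{i\in J}d_i$. ∎

**Lemma 3.4 (Expected leftover).** *Suppose $\sum_i1/d_i\le1$, and let $t_k=\sum_{i\ge k}1/d_i$. Then $e_k\ge t_k-p_k/d_k$.*

*Proof.* The events $y_x>\theta_j$ and $y_x>\theta_j^{-x}$ coincide, so $\Pr[y_x>\theta_j]=\mathbb EX_j^{-x}\le e_j$. Deleting $x$ lowers each $d_i$ by at most one. Lemma 3.2(1) therefore gives $\mathbb EX_j^{-x}\ge1-\sum_{i\le j}1/d_i\ge t_{j+1}$. Now take expectations in
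$$|\{x\in N_k:y_x>\theta_{k-1}\}|=|\{x\in N_k:y_x>\theta_k\}|+\mathbf 1\{X_k>0\}$$
to obtain $d_kt_k\le d_ke_k+p_k$. ∎

*Proof of Theorem 3.1.* Suppose $p_n<1/10$. Let $k$ be the first index with $p_k\le1/3$. Then $k\ge2$ and $p:=p_{k-1}>1/3$. Lemmas 3.2 and 3.4 give
$$e_n\ge e_k-p_kt_{k+1}\ge(1-p_k)t_k\ge\tfrac23t_k,\qquad e_{k-1}\le e_n+pt_k\le(1+\tfrac32p)\,e_n .$$
Conditioned on being positive, $X_{k-1}$ has a log-concave density. Also $X_n\le X_{k-1}\mathbf 1\{X_n>0\}$. Lemma 2.2 with $q=p_n/p$ yields $e_n\le e_{k-1}\,q(1+\ln(1/q))$. The last factor increases with $q$, and $q<1/(10p)$, so
$$1<\Big(\frac1p+\frac32\Big)\frac{1+\ln(10p)}{10}.$$
The derivative of the right side has the sign of $\frac32p-\ln(10p)$, which is negative on $[1/3,1]$. At $p=1/3$ the right side is below $0.992$. This is a contradiction. ∎

## 4 Main Result: No Constant APS for Additive Valuations

**Theorem 4.1.** *There is an absolute constant $\eta>0$ such that the following holds for all sufficiently large $n$ and all $c\in(0,1/2]$. There are at most $n$ entitlements in $[1/n,(1+n^{-1/2})/n]$, summing to one, and a distribution over additive valuations on $n$ goods, under which every online algorithm gives all agents $c$-APS with probability at most*
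$$2\exp\Big(-\frac{\eta c^2\ln n}{\ln(1/c)}\Big).$$

The bound is $o(1)$ when $c=\omega(\sqrt{\log\log n/\log n})$. It is trivial for $c<1/\ln n$, so we assume $c\ge1/\ln n$.

### 4.1 The construction

Set
$$k=\lceil\ln(200/c)\rceil\ge6,\qquad g=\lceil k/c\rceil=n^{o(1)},\qquad P=\lfloor\tfrac14\log_2n\rfloor .$$
Let $C_0=G$, $S_0=\emptyset$ and $h_0=0$. For $\ell=1,\dots,P$, put $h_\ell=2^{\ell-1}$. Choose $S_\ell\subseteq C_{\ell-1}$ uniformly among the subsets of size $gh_\ell$, and let $C_\ell=C_{\ell-1}\setminus S_\ell$. The sizes $D_\ell=|C_\ell|$ are deterministic and at least $n-gn^{1/4}$.

* **Phases $\ell=0,\dots,P$.** Each agent has entitlement $a_\ell=1/(D_\ell+h_\ell)$. She values the goods of $C_\ell$ at $1$, those of $S_\ell$ at $1/g$, and the rest at zero. The number $n_\ell$ of such agents is the largest for which the unused entitlement $s_\ell=1-\sum_{j\le\ell}n_ja_j$ is at least $2^{-\ell}c/10$.
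* **Final phase.** There are $\lfloor s_PD_P\rfloor$ agents of entitlement $1/D_P$. They value the goods of $C_P$ at $1$ and the rest at zero.

An agent of phase $\ell$ has $D_\ell+h_\ell$ disjoint bundles of value one, and a final agent has $D_P$. So every APS is at least one.

The entitlements lie in $[1/n,1/D_P]$, and their sum lies in $(1-1/D_P,1]$. Scaling them up to sum to one keeps them in the stated range and lowers no share. It therefore suffices to bound the probability that every agent receives value at least $c$. Offline, every agent can receive value one: the agents of phase $0$ take the goods outside $C_P$ first.

### 4.2 Analysis

*Proof of Theorem 4.1.* By averaging, we may fix a deterministic algorithm. Shrinking bundles only leaves more goods available. We may thus assume that a satisfied agent of phase $\ell$ receives either one good of $C_\ell$ or a subset of $S_\ell$. Such a subset has at least $cg\ge k$ goods. Below, every statement about phase $\ell$ is made on the event that all agents so far are satisfied.

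**The surplus.** Let $A_\ell$ be the number of unallocated goods of $C_\ell$ after phase $\ell$. Define $Z_\ell=A_\ell/D_\ell-s_\ell$, so that $Z_0=0$. The final phase can succeed only if $D_PZ_P>-1$.

Let $Y_\ell$ count the unallocated goods of $S_\ell$ at the start of phase $\ell\ge1$. Given the earlier phases, it is hypergeometric with mean $\mu_\ell=gh_\ell A_{\ell-1}/D_{\ell-1}$. Let $F_\ell\le\lfloor Y_\ell/k\rfloor$ be the number of agents served from $S_\ell$. Then $A_\ell=A_{\ell-1}-Y_\ell-n_\ell+F_\ell$. Since $D_\ell a_\ell=1-h_\ell a_\ell$,
$$D_\ell(Z_\ell-Z_{\ell-1})=\mu_\ell-Y_\ell+F_\ell-h_\ell n_\ell a_\ell.\tag{3}$$
The last term is the debt of the phase.

Each of the four terms lies in $[0,gh_\ell]$. Hence $|Z_\ell|\le n^{-3/4+o(1)}$ on every run, while $s_\ell\ge n^{-1/4-o(1)}$. For large $n$ it follows that
$$\mu_\ell=(1\pm o(1))\frac{gc}{10}\le\frac k8,\qquad h_\ell n_\ell a_\ell=h_\ell(s_{\ell-1}-s_\ell)=(1\pm o(1))\frac c{20}\ge\frac c{25}.$$

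**One phase.** Condition on the earlier phases, and put $W=\mu_\ell-Y_\ell+\lfloor Y_\ell/k\rfloor\le\mu_\ell$. Then
$$\mathbb EW\le\mathbb E\binom{Y_\ell}k\le\frac{\mu_\ell^k}{k!}\le(e/8)^k\le e^{-k}\le\frac c{200}.$$
If $Y_\ell\ge k$, then $\mu_\ell\le k-1\le Y_\ell-\lfloor Y_\ell/k\rfloor\le Y_\ell$. Thus $|W|\le|\mu_\ell-Y_\ell|$ in all cases, and $\mathbb EW^2\le\operatorname{Var}Y_\ell\le k/8$.

Let $\lambda=c/(10k)$ and $\lambda_\ell=\lambda D_P/D_\ell\in[\lambda/2,\lambda]$. By (3),
$$\lambda D_P(Z_\ell-Z_{\ell-1})\le\lambda_\ell(W-c/25).$$
Using $e^t\le1+t+t^2$ for $t\le1$, we obtain
$$\mathbb E\,e^{\lambda_\ell(W-c/25)}\le\exp\Big(\lambda_\ell\Big(\frac c{200}+\frac c{80}-\frac c{25}\Big)\Big)\le\exp\Big(-\frac{c^2}{1000k}\Big).$$

**All phases.** Iterating this bound gives
$$\mathbb E\big[e^{\lambda D_PZ_P}\,\mathbf 1\{\text{phases }0,\dots,P\text{ succeed}\}\big]\le e^{-c^2P/(1000k)}.$$
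By Markov's inequality, all agents are satisfied with probability at most $e^{\lambda}e^{-c^2P/(1000k)}$. Since $e^\lambda\le2$, $P=\Omega(\ln n)$ and $k=O(\ln(1/c))$, the theorem follows. ∎

## 5 Main Result: $\Omega(1/\log n)$-APS for Submodular Valuations

**Theorem 5.1.** *For $n\ge2$ submodular agents with arbitrary entitlements summing to one, there is an $(\Omega(1/\log n),0.09)$-competitive algorithm. Besides the goods, it needs to know only $n$ and $\beta=\max_ib_i$ in advance.*

Below, $n$ serves only as an upper bound on the number of agents, so we may assume that it exceeds a large constant. Note that $\beta\ge1/n$.

### 5.1 The algorithm

Let $c_0$ be a sufficiently small constant, and set
$$\tau=\frac{c_0}{\ln n},\quad\delta=10^{-7},\quad\Lambda=\lceil12\ln n\rceil,\quad s_i=1-\sum_{k<i}b_k,\quad r_i=\delta(s_i+\beta).$$
Define $L_i,d_i,h_i$ as in Section 2.3. Let $N_i$ consist of $d_i-h_i$ large goods, chosen by a fixed rule, and $h_i$ private *dummies*. Thus $|N_i|=d_i$ and $\sum_i1/d_i\le1$. An agent with zero APS gets $d_i$ dummies and takes part only in Step 2 below.

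We need the following terms, none of which depends on the algorithm's random choices.

* Agent $i$ is in *class* $\ell$ if $2^{-\ell-1}<b_i\le2^{-\ell}$. She is *tiny* if $b_i<n^{-3}$.
* A good $x\notin N_i$ is *ripe for $i$* if $x\notin N_k$ for at least $\Lambda$ earlier agents $k$ of her class. The other goods outside $N_i$ are *unripe for $i$*.
* A non-tiny agent with $h_i\ge1$ is *regular* if at most $h_i/(4\tau)$ goods are unripe for her. Otherwise she is *exceptional*.

Every good and dummy has a *threshold* $y_x$, and every good also has a *label* $\pi_x$. All are independent and uniform on $[0,1]$. Define
$$\zeta_{ix}=\delta\Big(\beta+\sum_{k<i:\ x\text{ ripe for }k}b_k\Big),$$
$$R_i=\{x\in G:y_x>1-\zeta_{ix}\},\qquad R_i^+=R_i\cup\{x\text{ ripe for }i:y_x>1-r_i\}.$$
The set $R_i$ is the agent's reserve, and $R_i^+$ adds the goods she may borrow.

> **Algorithm 2: Hit-or-Borrow**
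>
> 1. Start a *clock*, a *pointer*, and a *level* for each element at zero. Perform the following steps for each arriving agent $i$.
> 2. Raise the clock and all levels in $N_i$ at unit speed, until an element not previously hit reaches its threshold. This element $x_i$ is *hit*. Fail if the clock reaches $1$ first.
> 3. If $i$ is not tiny and $x_i$ is a good that is not *on loan*, give her $x_i$.
> 4. Otherwise she *scans*. Let $R=R_i^+$ if she is regular and $x_i$ is a dummy, and let $R=R_i$ otherwise. Advance the pointer until the goods of $R$ whose labels it passes in this scan are worth at least $\tau$ to her, and give her these goods. Fail if the pointer reaches $1/2$ first.
> 5. If she scanned $R_i^+$, mark the goods she received that are ripe for her as on loan.

An attempt to allocate a good twice also counts as failure. For the analysis, we let the run continue after such an attempt.

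Step 2 depends only on the thresholds and the sets $N_i$, so we regard it as defined for all rounds. Let $U_i$ be its duration in round $i$, and let $X_i=1-\sum_{k\le i}U_k$.

**Lemma 5.2.** *The sequence $(U_i,x_i)_i$ has the same law as in Algorithm 1.*

*Proof.* Prescribe the durations $u_1,\dots,u_k$ and the hits of $k$ successful rounds. This fixes $y_{x_i}=\sum_{j\le i:\,x_i\in N_j}u_j$, a triangular change of variables with unit diagonal. Every other threshold must exceed $1-\omega_x(u)$. The density is therefore the corresponding term of (1). In both processes, the first unsuccessful round uses up all remaining time. ∎

### 5.2 No good is allocated twice

Let $\mathcal G$ be the event that both of the following hold.

* **(G1)** $X_n>0$, and $X_{i-1}\ge r_i$ for every $i$.
* **(G2)** If a good $x$ lies in $N_j$ for some non-tiny $j$, then its final level is at most $1-\zeta_{ix}$ for every $i$.

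**Lemma 5.3.** *We have $\Pr[\mathcal G]\ge0.096-1/n$. On $\mathcal G$, the algorithm can fail only through the pointer reaching $1/2$.*

*Proof.* We start with the second claim. On $\mathcal G$ the clock stays below one. Hits are distinct and scanned bundles are disjoint, so it remains to compare Steps 3 and 4.

By (G2), no non-tiny agent ever hits a good of $R_i$. A good $x\in R_i^+\setminus R_i$ has $y_x>1-X_{i-1}$ and $x\notin N_i$. Levels never exceed the clock, so $x$ is not hit in the first $i$ rounds. If agent $i$ receives $x$, it is marked as on loan and Step 3 never allocates it.

For the first claim, Theorem 3.1 gives $\Pr[X_n>0]\ge0.1$. We remove three kinds of bad events.

**The final leftover.** Choose $j$ with $b_j=\beta$. Since $d_jb_j\le2$, inequality (2) gives $\Pr[X_n>0,\ U_j\le10^{-3}\beta]\le0.002$. Now condition on $X_n>0$ and on all durations except $U_j$. This fixes $U_j+X_n$, and $U_j$ has a non-increasing density between zero and that value. So $X_n<10^{-3}(U_j+X_n)$ has conditional probability at most $0.001$. Altogether,
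$$\Pr[0<X_n<10^{-6}\beta]\le0.003.$$

**A lower tail.** For the other two kinds we use the following bound. For every non-empty set $J$ of agents,
$$\Pr\Big[X_n>0,\ \sum_{k\in J}U_k<\frac1{240}\sum_{k\in J}b_k\Big]\le e^{-W},\qquad W=\frac{\sum_{k\in J}b_k}{\max_{k\in J}b_k}.\tag{4}$$
To prove it, let $A=\{k\in J:U_k\le b_k/120\}$ if $X_n>0$, and $A=\emptyset$ otherwise. By (2), $\Pr[T\subseteq A]\le60^{-|T|}$ for all $T\subseteq J$. Put $w_k=b_k/\max_{j\in J}b_j$. Expanding the product, as in [CHK+26, Appendix B], gives
$$\mathbb Ee^{4w(A)}\le\prod_{k\in J}\Big(1+\frac{e^{4w_k}-1}{60}\Big)\le e^W.$$
The event in (4) forces $w(A)\ge W/2$, so Markov's inequality proves (4).

**Condition (G1).** For each integer $t\ge0$, apply (4) to the shortest suffix of agents with total entitlement at least $7\cdot2^t\beta$, if there is one. The bad events have total probability at most $\sum_te^{-7\cdot2^t}<0.001$. Outside them, $X_{i-1}\ge s_i/480\ge r_i$ whenever $s_i\ge7\beta$. If $s_i<7\beta$, then $X_{i-1}\ge X_n\ge10^{-6}\beta\ge r_i$.

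**Condition (G2).** At most $n^4$ goods and $n$ classes are involved. For each such good $x$ and each class, let $J$ be the set of agents $k$ of the class with $x\notin N_k$. Apply (4) if $|J|\ge\Lambda$. Then $W\ge\Lambda/2$, so these bad events have total probability at most $1/n$. Outside them, one minus the final level of $x$ equals
$$X_n+\sum_{k:\,x\notin N_k}U_k\ \ge\ 10^{-6}\beta+\frac1{240}\sum_{k:\ x\text{ ripe for }k}b_k\ \ge\ \zeta_{ix}.\qquad∎$$

### 5.3 The length of one scan

Let $V_i$ be the distance the pointer moves in round $i$.

For a fixed set $Q$ of goods, let its members arrive at independent uniform times in $[0,1]$. Let $\sigma$ be the first time at which they are worth $\tau$ to agent $i$, with $\sigma=1$ if this never happens. Define $T_i(Q)=(\mathbb E\sigma^2)^{1/2}$. This is non-increasing in $Q$.

Condition on all thresholds and on the labels passed so far. The other labels are independent and uniform on the remaining interval. A scan of $R$ therefore satisfies
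$$\mathbb E[V_i^2\mid\text{thresholds and passed labels}]\le T_i(R\cap\{\text{goods not yet passed}\})^2.\tag{5}$$
The goods of $H=\{x:\pi_x>1/2\}$ are never passed. So the right side of (5) is at most the square of
$$\varphi_i=T_i(R_i\cap H)\qquad\text{or}\qquad\varphi_i^+=T_i(R_i^+\cap H),$$
according to which set is scanned. These two quantities are determined by the goods' thresholds and labels, without reference to the run.

**Lemma 5.4.** *Let $M_i=\sum_{x\in N_i\cap G}\zeta_{ix}$. Then*
$$\|\varphi_i\|_8\lesssim\min\Big\{\frac{b_i}\beta,\ \frac\tau{\beta h_i},\ \frac1{M_i}\Big\},\qquad\text{and}\qquad\|\varphi_i^+\|_8\lesssim\frac\tau{r_ih_i}\ \text{ if $i$ is regular.}$$
*The same bounds hold for the quantities $\varphi_{i,x}$ and $\varphi^+_{i,x}$ obtained by removing a fixed good $x$ from $H$.*

*Proof.* Each of $R_i$ and $R_i^+$ contains the goods independently, say with probabilities $q_x$. Over the thresholds, labels and arrival times together, the set arrived by time $u<1$ contains the goods independently with probabilities $uq_x/2$.

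Suppose this set is worth less than $\tau$ with probability at most $2e^{-um}$ for all such $u$. Then $\|\sigma\|_8\lesssim1/m$, and Jensen's inequality transfers the bound to $\varphi_i$ or $\varphi_i^+$.

For $R_i$ we have $q_x\ge\delta\beta$, so Lemma 2.3 allows both $m=\delta\beta/(4b_i)$ and $m=\delta\beta h_i/(128\tau)$. One large good suffices, so $m=M_i/2$ is also allowed. For $R_i^+$, every ripe good has $q_x\ge r_i$. Regularity and Lemma 2.3(1) then allow $m=r_ih_i/(128\tau)$.

Finally, $x\notin H$ has probability $1/2$, independently of the other goods. Removing $x$ therefore at most doubles the eighth moment. ∎

The next lemma separates the length of a scan from the hits that cause it.

**Lemma 5.5 (Decoupling).** *Let $z$ be a dummy of agent $i$. Let $\psi\ge0$ be a function of the thresholds and labels that does not depend on $y_z$. Then*
$$\mathbb E[\mathbf 1\{x_i=z\}\psi]\lesssim b_i\|\psi\|_2.$$
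*If moreover $j>i$, $x\in N_j\setminus N_i$, and $\psi$ does not depend on $y_x$, then*
$$\mathbb E[\mathbf 1\{x_i=z,\ x_j=x\}\psi]\lesssim b_ib_j\|\psi\|_4 .$$

*Proof.* For $w\in N_k$, the runs of Step 2 with and without $w$ agree until $w$ is hit. Thus $x_k=w$ exactly when $y_w$ lies in an interval of length $U_k^{-w}$ that the other thresholds determine.

The first expectation therefore equals $\mathbb E[U_i^{-z}\psi]$. Lemma 3.2(1) gives $\|U_i^{-z}\|_2\le\sqrt2/d_i$, and Cauchy–Schwarz proves the first bound.

The second expectation equals $\mathbb E[\mathbf 1\{x_i^{-x}=z\}U_j^{-x}\psi]$. Its square is at most
$$\mathbb E\big[\mathbf 1\{x_i^{-x}=z\}(U_j^{-x})^2\big]\cdot\mathbb E\big[\mathbf 1\{x_i^{-x}=z\}\psi^2\big].$$
By Lemma 3.2(2), the first factor is at most $2/(d_id_j^2)$. By the first bound, applied with $x$ deleted, the second factor is $\lesssim b_i\|\psi\|_4^2$. ∎

### 5.4 Bounding the total scan length (Proof of Theorem 5.1)

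We show that $\sum_i\mathbb EV_i\lesssim\tau\ln n+1/n$. We will twice use the harmonic bound
$$\sum_i\frac{b_i}{r_i}\le\frac1\delta\int_0^1\frac{ds}{s+\beta}\lesssim\ln n.\tag{6}$$
Every scan is of one of four kinds.

**Tiny agents.** By (5) and Lemma 5.4, each contributes $\lesssim b_i/\beta\le n^{-2}$. The total is $\lesssim1/n$.

**Regular agents who hit a dummy.** Sum Lemma 5.5 over the $h_i$ dummies of agent $i$. She contributes $\lesssim h_ib_i\|\varphi_i^+\|_2\lesssim\tau b_i/r_i$. By (6), the total is $\lesssim\tau\ln n$.

**Exceptional agents who hit a dummy.** In the same way, agent $i$ contributes
$$\lesssim h_ib_i\|\varphi_i\|_2\lesssim\min\{\tau b_i,\ h_ib_i^2\}/\beta .$$
Fix a class $\ell$. Its first $2\Lambda$ agents contribute $\lesssim\tau\Lambda2^{-\ell}/\beta$.

A good that is unripe for a later agent of the class lies in more than $\Lambda$ of the first $2\Lambda$ sets $N_k$ of the class. Each of these sets has at most $2^{\ell+1}$ elements, so there are at most $2^{\ell+2}$ such goods. Each good is unripe for at most $\Lambda$ agents of the class. An exceptional agent has more than $h_i/(4\tau)$ unripe goods. The later exceptional agents therefore satisfy $\sum h_i\le4\tau\Lambda2^{\ell+2}$, and they too contribute $\lesssim\tau\Lambda2^{-\ell}/\beta$.

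Every non-empty class has $2^{-\ell}<2\beta$. The total over all classes is thus $\lesssim\tau\ln n$.

**Non-tiny agents who hit a good on loan.** Fix such an agent $j$, a regular agent $i<j$, a dummy $z$ of $i$, and a good $x\in N_j$ that is ripe for $i$. Let $\mathcal E$ be the event that $x_i=z$, agent $i$ receives $x$, and $x_j=x$. This event is determined before $j$ scans, and it implies $x\notin H$. By (5),
$$\mathbb E[\mathbf 1_{\mathcal E}V_j]\le\mathbb E[\mathbf 1_{\mathcal E}\,\varphi_{j,x}].$$

Let $V_i'$ be the length of agent $i$'s scan in the run with $\pi_x$ replaced by $1$. She receives $x$ in the actual run only if $\pi_x$ lies in the interval of that scan. Integrating over $\pi_x$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}V_j]\le\mathbb E\big[\mathbf 1\{x_i=z,\ x_j=x\}\,V_i'\,\varphi_{j,x}\big].$$

Condition on the vector $y$ of thresholds. Apply Cauchy–Schwarz, and then (5) to the modified run. This lets us replace $V_i'\varphi_{j,x}$ by
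$$\psi=\Big(\mathbb E[(\varphi^+_{i,x})^2\mid y]\;\mathbb E[\varphi_{j,x}^2\mid y]\Big)^{1/2}.$$
This function depends on neither $y_x$ nor $y_z$, and $\|\psi\|_4\le\|\varphi_{i,x}^+\|_8\|\varphi_{j,x}\|_8$. Lemmas 5.4 and 5.5 yield
$$\mathbb E[\mathbf 1_{\mathcal E}V_j]\lesssim b_ib_j\cdot\frac\tau{r_ih_i}\cdot\frac1{M_j}.$$
Sum over $z$, $x$ and $i$, using $r_i\ge r_j$. The contribution of agent $j$ is
$$\lesssim\frac{\tau b_j}{r_jM_j}\sum_{x\in N_j\cap G}\ \sum_{i<j:\ x\text{ ripe for }i}b_i\ \le\ \frac{\tau b_j}{\delta r_j},$$
where the last step uses the definition of $\zeta_{jx}$. By (6), the total is again $\lesssim\tau\ln n$.

We have shown that $\sum_i\mathbb EV_i\lesssim c_0+1/n$. For small $c_0$ and large $n$, Markov's inequality shows that the pointer reaches $1/2$ with probability at most $0.005$. By Lemma 5.3, with probability at least $0.09$ the algorithm does not fail. In that case every agent with positive APS receives value at least $\tau$. ∎

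## 6 Additional Guarantees

The instance of Section 4 mixes large and small goods in one valuation and uses up the whole entitlement. Matroid rank valuations, which include binary additive ones, exclude the first feature. Slack excludes the second.

**Theorem 6.1.** *There is an $(\Omega(1),0.09)$-competitive algorithm for matroid rank valuations. Given $\varepsilon\in(0,1)$, there is an $(\Omega(\varepsilon^2),0.09)$-competitive algorithm for submodular valuations with $\sum_ib_i\le1-\varepsilon$. Neither needs $n$ or the entitlements in advance.*

*Proof.* Ignore agents with zero APS, and label each other agent *left* or *right* on arrival, as specified below. Left agents run Algorithm 1 with $N_i=L_i$. Right agents use a second knife on the same line. It starts at $1$ and moves left until the goods it passes are worth $\tau$ to the current agent. Everyone is satisfied if the two knives do not meet.

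Let $\gamma=1-\sum_{\text{left}}1/|L_i|$, which will be nonnegative. Consider each knife on its own. By Lemma 3.2, the length that the left knife leaves has mean at least $\gamma$. By Theorem 3.1 and Lemmas 3.3 and 2.2, this length exceeds $\gamma/20$ with probability at least $e^{-1/20}/10>0.095$.

The first step in the proof of Lemma 3.2 also applies to the right knife. It shows that this knife moves more than $u$ for agent $i$ with probability at most that of the goods in $(0,u)$ being worth less than $\tau$. By Lemma 2.3(1), her expected move is at most $128\tau/h_i$. By Markov's inequality, the success probability is at least $0.09$ whenever
$$128\tau\sum_{\text{right}}1/h_i\le\gamma/4000.$$

For a matroid rank valuation, either every good of positive value is large or none is. In the first case $|L_i|\ge1/b_i$, and we label the agent left. In the second case $h_i\ge1/b_i$, and we label her right. Then $\sum_{\text{right}}1/h_i\le\gamma$, and $\tau=10^{-7}$ suffices.

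With slack, label the agent left if $|L_i|\ge(1-\varepsilon/2)/b_i$, and right otherwise. Then $\gamma\ge\varepsilon/2$ and $\sum_{\text{right}}1/h_i\le2/\varepsilon$. So $\tau=10^{-7}\varepsilon^2$ suffices. ∎

## 7 Related Work

*Agent arrivals.* The closest work is that of Chawla et al. [CHK+26]. From it we take the model, the pairing of a ratio with a success probability, and the division into single-good rounds and sampling rounds. Li, Wang and Wu [LWW26] treat chores. They also give additive agents $c$-MMS for goods with probability $1-85c^2$, for $c\le1/15$. Kulkarni, Mehta and Shahkar [KMS25] and Zhou [Zho26] assume a known list of valuation types. All of these works use equal entitlements. We know of no earlier results for arriving agents and the APS with unequal entitlements.

*Unequal entitlements offline.* Babaioff, Ezra and Feige [BEF21] note that unit-demand agents obtain their APS by picking in order of entitlement. Theorem 3.1 achieves this with constant probability when an oblivious adversary chooses the order.

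*Online matching and moving knives.* Algorithm 1 combines the random order of Ranking [KVV90] with a moving knife [DS61]. Deleting one element and integrating over its position is a standard device in analyses of Ranking [DJK13]. Those analyses, and the concentration bounds of Mihail and Tröbst [MT21], concern the approximate size of the matching, whereas we need every arrival matched. Gurvits [Gur08] applied derivatives of products of linear forms to the offline problem of counting perfect matchings.

## References

[BEF21] M. Babaioff, T. Ezra, U. Feige. Fair-share allocations for agents with arbitrary entitlements. EC 2021. arXiv:2103.04304.

[BF23] G. Ben Uziahu, U. Feige. On fair allocation of indivisible goods to submodular agents. arXiv preprint, 2023.

[BP75] R. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

[CHK+26] S. Chawla, Z. Huang, P. Kulkarni, R. Mehta, P. Shahkar. Single-or-Sample: Online fair allocation for combinatorial agents. arXiv:2609.32286.

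[DJK13] N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA 2013.

[DS61] L. Dubins, E. Spanier. How to cut a cake fairly. *Amer. Math. Monthly* 68, 1961.

[Går59] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.* 8, 1959.

[Gur08] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, 2008.

[KMS25] P. Kulkarni, R. Mehta, P. Shahkar. Online fair division: Towards ex-post constant MMS guarantees. EC 2025.

[KVV90] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[LWW26] H. Li, F. Wang, X. Wu. Randomized algorithm for MMS allocation of chores with online agent arrivals. arXiv:2610.15443.

[MT21] M. Mihail, T. Tröbst. Online matching with high probability. arXiv:2112.07228.

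[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[Zho26] Z. Zhou. Sharp asymptotics for online maximin share allocation with known types. arXiv:2611.31732.
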